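# UNIVERSAL DYNAMICS AT THE LOWER EDGE: PRACTICAL MUON WITH WEIGHT DECAY ON MULTI-MATRIX QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a strongly convex quadratic, the Hessian eigenvalues decide whether gradient descent converges. We ask what practical Muon, with five Newton–Schulz steps, momentum and weight decay $\lambda>0$, can do on the same losses. If the number of weight matrices and the condition number may be large, it can follow any smooth differential equation. Given a vector field, a bounded region and a tolerance, we construct one strongly convex quadratic on which an affine function of the weights takes slow, approximate Euler steps along the field. This holds after a start-up phase and for as long as the path stays in the region. Products of Muon Jacobians follow the linearized equation. The loss depends on $\lambda$ and on a momentum bound $\bar\beta<1$. It serves every initialization with zero momentum and spectral norms at most $1/(2\lambda)$, and every nonsummable learning rate schedule with $\alpha_t\lambda\le(1-\bar\beta)/2$. Consequently, one strongly convex quadratic makes perturbations grow exponentially under all these schedules. It is also PSPACE-hard to decide whether Muon converges on such a loss, or whether perturbations grow, even with fixed standard hyperparameters. All results concern full batch training in exact arithmetic.

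## 1 INTRODUCTION

Gradient descent on a quadratic is a linear recursion. Its Jacobian is the same at every state, so one eigenvalue calculation describes all of training. This calculation is the reference point for the Edge of Stability (Cohen et al., 2021).

Anonymous (2027) carried out the corresponding calculation for practical Muon (Jordan et al., 2024). Let $R$ be the derivative of Muon's matrix map, $H$ the Hessian, and $d=\alpha\lambda$ the decay per step. They showed that a real eigenvalue of $K=\alpha RH$ is stable between a *lower edge* $-d$ and a positive *upper edge*, and that Muon can reach the lower edge under positive curvature. They constructed a pitchfork and a period doubling at the two edges. They also measured that one Jacobian predicts the growth of perturbations very poorly. This leaves two questions. What else can happen at an edge? And is there a better quantity that does predict stability along a trajectory?

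We answer both in the worst case over strongly convex quadratics in many weight matrices. Any smooth dynamics can be approximated at the lower edge. No polynomial-time criterion predicts stability unless P = PSPACE.

The mechanism is a one-way connection. A Hessian is symmetric, so if one matrix influences the gradient of a second, the second pushes back. Muon normalizes each matrix separately, and so it ignores a push along that matrix's current input. Yet a sideways change of the input moves the Newton–Schulz output along this same ignored direction. Other matrices can read this motion without disturbing it. We use such connections to build a directed recurrent network inside a symmetric positive definite Hessian.

**Contributions.** All statements assume positive weight decay and the initializations and schedules of Section 2.

- **Any smooth dynamics.** One strongly convex quadratic makes Muon follow a prescribed vector field and its linearization (Theorem 2). This holds for the reference coefficients on matrices of size at least $2\times2$. From size $3\times3$ it holds for every nonlinear odd polynomial that is positive on $(0,1]$, including monotone ones.
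- **Chaos that annealing does not remove.** On one such loss, the weights never converge, and perturbations grow exponentially in the accumulated learning rate (Corollary 3).
- **No efficient stability criterion.** Deciding convergence, or growth against decay of perturbations, is PSPACE-hard when the number of matrices is part of the input (Theorem 4).

**Related work.** For the exact polar map with weight decay, Chen et al. (2026) prove convergence to KKT points of a spectral norm constrained problem under suitable decreasing step sizes. For five Newton–Schulz steps without weight decay, Li & Tan (2026) prove that gradients tend to zero, given a positive normalization offset and a small enough constant step. Our examples combine the finite map with a fixed weight decay, and their gradients stay away from zero. Wang et al. (2026) and Peng et al. (2026) study averaged stationarity for practical Muon. Li & Tsuchiya (2026) use a fixed normalization, under which the update is the gradient of a potential.

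Known failures of Muon include oscillation at a constant step (Gonon et al., 2026; Li & Tan, 2026), nonsmooth losses (Parshakova et al., 2026) and gradient noise (Do et al., 2026). Our examples are smooth and deterministic, and they persist as the step tends to zero.

Universality theorems are known for competing species (Smale, 1976), potential wells (Tao, 2017) and learning in games (Andrade et al., 2021). Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent on a designed sequence of examples. We borrow the approximation of vector fields by recurrent networks (Funahashi & Nakamura, 1993) and the two-phase simulation of a machine by a differential equation (Branicky, 1995; Graça et al., 2008). The new step is to realize these with Muon on one fixed convex loss.

## 2 Practical Muon

The weights $W$ consist of $N$ matrices of size $m\times n$, called *blocks*. The loss $\mathcal L$ is fixed, and its Hessian $H$ may couple different blocks. Write $d_t=\alpha_t\lambda$.

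**Algorithm 1: One update, with $\Psi$ applied to each block**

$$
\begin{aligned}
M_{t+1}&=\beta_tM_t+(1-\beta_t)\nabla\mathcal L(W_t),\\
P_t&=\beta_tM_{t+1}+(1-\beta_t)\nabla\mathcal L(W_t),\\
W_{t+1}&=(1-d_t)W_t-\alpha_t\Psi(P_t).
\end{aligned}
$$

A *Newton–Schulz map* applies an odd polynomial $g$ to the singular values of $P/\|P\|_F$ and multiplies by $\sqrt{\max\{1,m/n\}}$. The *reference map* has $g=\phi^{\circ5}$, where
$$\phi(x)=3.4445x-4.7750x^3+2.0315x^5.$$
Implementations replace $\|P\|_F$ by $\|P\|_F+10^{-7}$ or by $\max\{\|P\|_F,10^{-7}\}$. Our results hold under all three normalization rules.

Fix $\lambda>0$ and $0<\bar\beta<1$. A run is *admissible* if $M_0=0$, every block of $W_0$ has spectral norm at most $c_\Psi/\lambda$, and
$$
0\le\beta_t\le\bar\beta,\qquad 0<d_t\le\frac{1-\bar\beta}{2},\qquad \sum_td_t=\infty. \tag{1}
$$
The constant $c_\Psi$ is defined in Section 3.1 and exceeds $1/2$ for the reference map. For $\lambda=0.1$ and $\bar\beta=0.95$, this allows initial spectral norms up to $5$ and learning rates up to $0.25$.

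Let $A_t$ be the Jacobian of $(W_t,M_t)\mapsto(W_{t+1},M_{t+1})$, and let $K_t=\alpha_t\mathrm D\Psi(P_t)H$. Perturbations introduced at step $t'$ have growth rate
$$
\operatorname{gr}(t')=\limsup_{t\to\infty}\frac{\log\|A_{t-1}\cdots A_{t'}\|}{d_{t'}+\dots+d_{t-1}}.
$$
On vectors, $|\cdot|$ denotes the maximum norm.

## 3 Universal Dynamics of Practical Muon

### 3.1 A Block That Passes Signals One Way

**Assumption A.** The map $\Psi$ is smooth on nonzero matrices, and $\Psi(cP)=\Psi(P)$ for $c>0$. Some $X$ with $\|X\|_F=1$ satisfies
$$
\langle X,\Psi(X)\rangle>0,\qquad \mathrm D\Psi(X)^*[X]\ne0.
$$

Fix such an $X$ and put $c_\Psi=\langle X,\Psi(X)\rangle/(2\|X\|_{\rm nuc})$. With $R=\mathrm D\Psi(X)$, scale invariance gives $R[X]=0$. The matrix $E=-R^*[X]/\|R^*[X]\|_F^2$ is therefore orthogonal to $X$. Define
$$
f(\theta)=\langle X,\Psi(X)-\Psi(X+\theta E)\rangle,\qquad\text{so that}\quad f(0)=0,\quad f'(0)=1. \tag{2}
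$$
The function $f$ and its first two derivatives are bounded. A block thus receives a signal along $E$, reports it along $X$, and ignores pushes along $X$ to first order.

**Lemma 1 (Newton–Schulz maps qualify).** *The reference map satisfies Assumption A with $c_\Psi>1/2$ whenever $\min(m,n)\ge2$. If $\min(m,n)\ge3$, Assumption A holds for every nonlinear odd polynomial $g$ that is positive on $(0,1]$.*

Assumption A gives $\langle E+cX,R[E+cX]\rangle<0$ for large $c$. This is the criterion for reaching the lower edge in Anonymous (2027, Proposition 2), whose Appendix C.6 observed that normalization can create such directions.

Since $\nabla\langle P,\Psi(P)\rangle=\Psi(P)+\mathrm D\Psi(P)^*[P]$, the second condition holds at some $X$ exactly when $\Psi$ is not a gradient field. The exact polar map is the gradient of the nuclear norm, so it provides no such connection.

### 3.2 One Loss Follows a Given Vector Field

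For a perturbation $\delta=(\delta W,\delta M)$ and an affine readout $\xi=\pi(W)$, write $\delta\xi=\mathrm D\pi[\delta W]$.

**Theorem 2 (Universality).** *Let $\Psi$ satisfy Assumption A, and fix $\lambda>0$ and $0<\bar\beta<1$. Let $V:\mathbb R^k\to\mathbb R^k$ be $C^2$, and let $\varrho\ge1$ and $\varepsilon>0$. There are $N$, a strongly convex quadratic $\mathcal L$ on $N$ blocks, an affine map $\pi$ to $\mathbb R^k$, and $0<h\le\varepsilon$ with the following properties.*

*For each admissible run, put $\xi_t=\pi(W_t)$. There are step sizes $\eta_t\in[hd_t/2,\,hd_t]$ and a time $t_0$ with $|\xi_{t_0}|\le\varepsilon$. The sum $\sum_{t<t_0}d_t$ is bounded independently of the run. Let $t_*\le\infty$ be the first time after $t_0$ with $|\xi_t|>\varrho$.*

*(a) Trajectory. For $t_0\le t<t_*$,*
$$|\xi_{t+1}-\xi_t-\eta_tV(\xi_t)|\le\varepsilon\eta_t.$$

*(b) Perturbations. There are norms $\|\cdot\|_t$, equivalent to the Euclidean norm uniformly in $t\ge t_0$, with the following property. Suppose $\delta_{t+1}=A_t\delta_t$, $t_0\le t'<t''\le t_*$, and $1\le\sum_{t'\le t<t''}\eta_t\le2$. Then, with later factors on the left,*
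$$
\Big|\delta\xi_{t''}-\prod_{t'\le t<t''}\big(I+\eta_t\mathrm DV(\xi_t)\big)\,\delta\xi_{t'}\Big|+\|\delta_{t''}\|_{t''}\le\varepsilon\big(|\delta\xi_{t'}|+\|\delta_{t'}\|_{t'}\big). \tag{3}
$$
*Every vector in $\mathbb R^k$ is the readout $\delta\xi$ of a perturbation with $\|\delta\|_t\le\varepsilon|\delta\xi|$.*

*(c) Local modes. For $t_0\le t<t_*$, $k$ eigenvalues of $K_t$ lie within $\varepsilon d_t$ of the lower edge $-d_t$. The others lie within $\varepsilon d_t$ of $0$ or of $d_t$.*

*For Newton–Schulz maps, the same conclusions hold with either implemented normalization.*

Translating $V$ gives any starting point. There is no time horizon, since $t_*=\infty$ whenever $V$ traps the approximate path. Part (b) says that the readout of a perturbation obeys the linearized equation, and that the rest of the perturbation is forgotten.

**The construction.** Approximate $u+2hV(u)$ by a network
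$$F(u)=Cf(Bu+a),$$
with $f$ from Equation 2 applied entrywise. We use one *timer* block, $k$ *amplifier* blocks, and one *neuron* block for each hidden unit. In every block put $Z=\lambda W+\Psi(X)$. For small $\tau>0$, define the following coordinates.

| Block | Along $X$ | Along $E$ |
|---|---|---|
| Timer | $s=\tau^{-7}\langle X,Z\rangle$ | not used |
| Amplifier $i$ | $u_i=\tau^{-6}\langle X,Z\rangle$ | $v_i=\tau^{-6}\langle E,Z\rangle$ |
| Neuron $j$ | $x_j=\langle X,Z\rangle$ | $y_j=\langle E,Z\rangle$ |

Set $z=Cx$ and $\pi(W)=(u+z)/2$. The loss is
$$
\begin{aligned}
\mathcal L={}&\tau^7s+\tfrac12s^2+\tau^6\sum_iu_i+\tfrac12\tau^7\|u\|_2^2+\tfrac12\tau^{13}\|v\|_2^2+\tau^{12}v^\top Cx\\
&+\tau^9\Big[(1+s)\sum_j(x_j+a_jy_j)+y^\top Bu+\tfrac12\tau\big(\|x\|_2^2+\|y\|_2^2\big)\Big]+\tfrac12\tau^{20}\|Z\|_F^2.
\end{aligned} \tag{4}
$$
Apart from the ridge term $\tau^{20}Z$, its block gradients with respect to $Z$ are
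$$
\begin{aligned}
\text{timer:}\quad&\Big[1+\tau^{-7}s+\tau^2\sum_j(x_j+a_jy_j)\Big]X,\\
\text{amplifier }i:\quad&\big[1+\tau u_i+\tau^3(B^\top y)_i\big]X+\tau^6\big[z_i+\tau v_i\big]E,\\
\text{neuron }j:\quad&\tau^9\big[1+s+\tau x_j+\tau^3(C^\top v)_j\big]X+\tau^9\big[(1+s)a_j+(Bu)_j+\tau y_j\big]E.
\end{aligned} \tag{5}
$$

Muon sees only the ratio of the two coefficients in each line. An amplifier's signal has size $\tau^6$. The reaction $\tau^3B^\top y$ from the neurons is far larger, but it lies along $X$ and barely changes the ratio.

Once the timer has decayed, $u$ therefore relaxes toward $z$, and $z$ relaxes toward $F(u)$. This loop has gain close to one, which places it at the lower edge. The small remainder $2hV$ drives the motion. The timer holds the loop open while the initialization is forgotten. Appendices B–D give the proof.

### 3.3 Chaos at Every Admissible Learning Rate

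**Corollary 3.** *Under Assumption A, fix $\lambda>0$ and $0<\bar\beta<1$. There are a strongly convex quadratic on finitely many blocks and $c>0$ such that, in every admissible run, the weights do not converge and $\operatorname{gr}(t')\ge c$ for all large $t'$.*

The readout does not depend on the schedule. Smaller learning rates therefore slow the motion without shrinking it to zero. By Theorem 2(c), the eigenvalues of $K_t$ stay of order $d_t$, so the effect does not come from overshooting.

### 3.4 Deciding Stability Is PSPACE-Hard

**Theorem 4.** *Use the reference map on $2\times2$ blocks with any of the three normalizations. Fix a rational $\lambda>0$ and $0<\bar\beta<1$. For every language in PSPACE, a polynomial-time algorithm maps each word to a strongly convex quadratic with rational coefficients and polynomially bounded condition number. Every admissible run on this loss satisfies the following.*

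1. *If the word is in the language, the weights do not converge, and $\operatorname{gr}(t')>0$ for all large $t'$.*
2. *Otherwise the weights converge, and $\operatorname{gr}(t')<0$ for all large $t'$.*

Both questions are thus PSPACE-hard with $W_0=0$, $\alpha=0.02$, $\beta=0.95$ and $\lambda=0.1$ held fixed. The statement concerns eventual behavior, which can take exponentially many updates to appear.

## 4 Conclusion

With weight decay and sufficiently many matrices, practical Muon can approximate arbitrary smooth dynamics on a strongly convex quadratic. The cause is the asymmetry of the normalized matrix map's derivative. More Newton–Schulz steps or a monotone polynomial do not remove it. An efficient theory of Muon's trajectories must therefore use more than strong convexity, unless P = PSPACE.

These are worst-case results. The losses are very ill-conditioned and tuned to $\lambda$, the readout has large coefficients, and the simulated motion is slow. We do not claim that language models have this structure or that it survives BF16 rounding or minibatch noise. We leave open whether a single matrix suffices.

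## GUIDE TO THE APPENDIX

Appendix A proves Lemma 1. Appendix B rewrites momentum as an average and analyzes the feedback loop. Appendix C shows that the loss implements this loop. Appendices D, E and F prove Theorem 2, Corollary 3 and Theorem 4.

**Constants.** We choose $h$ first, then the network, then a small weight $\omega$, and finally $\tau$. Let $Q\ge1$ bound $|a|$ and the absolute row sums of $B$ and $C$. We always require $\tau\le N^{-2}$.

Constants in $O(\cdot)$ depend only on $\Psi$, $X$, $\lambda$, $\bar\beta$, $\varrho$, and maximum-norm bounds for $V$, $\mathrm DV$ and $\mathrm D^2V$ on $\{|u|\le\varrho+2\}$. Constants in $O_Q(\cdot)$ may also depend on $Q$. Neither kind depends otherwise on $k$, on $N$, or on the run.

## A Proof of Lemma 1

Let $X$ be diagonal with entries $\sigma_i\ge0$ and $\sum\sigma_i^2=1$. The matrix $E'=\operatorname{diag}(\sigma_2,-\sigma_1,0,\dots)$ is orthogonal to $X$, so it does not change the norm to first order. Up to the shape factor,
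$$
\langle X,\mathrm D\Psi(X)[E']\rangle=\sigma_1\sigma_2\big(g'(\sigma_1)-g'(\sigma_2)\big),\qquad \langle X,\Psi(X)\rangle=\sum_i\sigma_ig(\sigma_i).
$$
If $\min(m,n)\ge3$ and $g$ is nonlinear, choose small positive $\sigma_1,\sigma_2$ with different derivatives. Then choose $\sigma_3$ to make the norm one.

For the reference map, the exact bounds in Anonymous (2027, Equation 13 and Lemma 10) give $g(1/\sqrt2)>1.1$ and $g''(1/\sqrt2)<-35$. Choose distinct $\sigma_1,\sigma_2$ near $1/\sqrt2$ with $\sigma_1^2+\sigma_2^2=1$. Their derivatives differ, and $g(\sigma_i)>1$ gives $c_\Psi>1/2$. We may take both rational. For square blocks, $X$, $E$ and $\Psi(X)$ are then rational. □

## B Momentum and the Feedback Loop

### B.1 Momentum as an Average of Weights

Define $\mu_0=0$ and
$$
\mu_{t+1}=\beta_t\mu_t+1-\beta_t,\quad \nu_t=\beta_t^2\mu_t+1-\beta_t^2,\quad b_t=\frac{\beta_t\mu_t}{\mu_{t+1}},\quad \gamma_t=\frac{\beta_t^2\mu_t}{\nu_t}.
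$$
For $0\le\mu\le1$, the function $x\mapsto x\mu/(x\mu+1-x)$ is nondecreasing on $[0,1)$ and at most $x$. Hence
$$0\le\gamma_t\le b_t\le\bar\beta. \tag{6}$$
For any sequence $Y_t$, put $\bar Y_0=Y_0$ and
$$
\bar Y_{t+1}=b_t\bar Y_t+(1-b_t)Y_t,\qquad \hat Y_t=\gamma_t\bar Y_t+(1-\gamma_t)Y_t.
$$
The gradient is affine, so induction gives $M_t=\mu_t\nabla\mathcal L(\bar W_t)$ and $P_t=\nu_t\nabla\mathcal L(\hat W_t)$. By scale invariance, Algorithm 1 becomes
$$
Z_{t+1}=(1-d_t)Z_t+d_t\Phi(\hat Z_t),\qquad \Phi=\Psi(X)-\Psi(\nabla\mathcal L). \tag{7}
$$
In particular, every block of $Z_t$ is $O(1)$.

If $Y_{t+1}=(1-d_t)Y_t+d_tw_t$, we call $w_t$ the *forcing* of $Y$. The quantity $[Y]_t=\max\{|Y_t|,|\bar Y_t|/2\}$ satisfies, in any norm,
$$
[Y]_{t+1}\le(1-d_t)[Y]_t+d_t|w_t|. \tag{8}
$$
Indeed, $|\bar Y_{t+1}|/2\le(1-(1-b_t)/2)[Y]_t$, and $(1-b_t)/2\ge d_t$. Applying this to the decreasing sequence $\Pi_t=\prod_{j<t}(1-d_j)$ gives $\Pi_t\le\hat\Pi_t\le2\Pi_t$.

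### B.2 Slow Motion of the Loop

Define $e_0=0$ and
$$
e_{t+1}=(b_t-d_t\gamma_t)e_t+d_t,\qquad \eta_t=hd_t(1-\gamma_te_t).
$$
Equations 1 and 6 give $0\le e_t\le1/2$, so $\eta_t\in[hd_t/2,hd_t]$.

**Lemma 5.** *Suppose that, on an interval starting at $t'$,*
$$
u_{t+1}=(1-d_t)u_t+d_t(\hat z_t+p_t),\qquad z_{t+1}=(1-d_t)z_t+d_t(\hat u_t+q_t).
$$
*Put $\xi=(u+z)/2$, $r=(u-z)/2$, $\ell=\xi-\bar\xi$ and $\Delta=\max\{|\ell|,|r|,\bar\beta|\bar r|\}$. Then $\hat u_t=\xi_t+O(\Delta_t)$, and*
$$
\begin{aligned}
\Delta_{t+1}&\le\big(1-(1-\bar\beta)d_t\big)\Delta_t+d_t\max\{|p_t|,|q_t|\},\\
|\xi_{t+1}-\xi_t|&\le d_t\big(\Delta_t+\max\{|p_t|,|q_t|\}\big).
\end{aligned} \tag{9}
$$
*Suppose also that $\Delta_{t'}=O(h^{1/2})$, $p_t=O(h^{3/2})$ and $q_t=2hY_t+O(h^{3/2})$, where $Y_t=O(1)$ and $Y_{t+1}-Y_t=O(h^{1/2})$. Then*
$$
\xi_{t+1}-\xi_t=\eta_tY_t+d_t\,O\big(h^{1/2}\bar\beta^{\,t-t'}+h^{3/2}\big). \tag{10}
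$$

*Proof.* With $w=(p+q)/2$, substitution gives
$$
\begin{aligned}
\xi_{t+1}&=\xi_t-d_t\gamma_t\ell_t+d_tw_t,\\
\ell_{t+1}&=(b_t-d_t\gamma_t)\ell_t+d_tw_t,\\
r_{t+1}&=\big(1-d_t(2-\gamma_t)\big)r_t-d_t\gamma_t\bar r_t+d_t(p_t-q_t)/2.
\end{aligned}
$$
Here $0\le b_t-d_t\gamma_t\le\bar\beta$, the coefficient of $r_t$ is nonnegative, and $2-\gamma_t-\gamma_t/\bar\beta\ge1-\bar\beta$. Also $\bar\beta|\bar r_{t+1}|\le(1-(1-\bar\beta)(1-b_t))\Delta_t$, with $1-b_t\ge d_t$. These facts give Equation 9. The estimate for $\hat u$ follows from $\hat u=\xi-\gamma\ell+\hat r$.

The difference $\zeta_t=\ell_t-he_tY_t$ satisfies
$$
\zeta_{t+1}=(b_t-d_t\gamma_t)\zeta_t+d_t(w_t-hY_t)+he_{t+1}(Y_t-Y_{t+1}).
$$
Thus $\zeta_t=O(h^{1/2}\bar\beta^{\,t-t'}+h^{3/2})$. Substituting $\ell_t=he_tY_t+\zeta_t$ into the equation for $\xi$ proves Equation 10. □

## C The Loss Implements the Loop

### C.1 The Network and Strong Convexity

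If an activation is $C^1$, bounded and nonconstant, networks with one hidden layer are dense in $C^1$ on compact sets (Hornik, 1991, Theorem 3). We apply this to each output coordinate separately and obtain
$$
F(u)=u+2hV(u)+O(h^2),\qquad \mathrm DF(u)=I+2h\,\mathrm DV(u)+O(h^2) \tag{11}
$$
for $|u|\le\varrho+2$. Each column of $C$ has at most one nonzero entry.

**Lemma 6.** *For small $\tau$, the loss in Equation 4 is strongly convex, with condition number $O(\tau^{-34})$.*

*Proof.* Put $\tilde u=\tau^{7/2}u$, $\tilde v=\tau^{13/2}v$, $\tilde x=\tau^5x$ and $\tilde y=\tau^5y$. Without the ridge, the quadratic part is
$$
\tfrac12\|(s,\tilde u,\tilde v,\tilde x,\tilde y)\|_2^2+\tau^{1/2}\big(\tilde v^\top C\tilde x+\tilde y^\top B\tilde u\big)+\tau^4s\sum_j(\tilde x_j+a_j\tilde y_j).
$$
The cross terms form a quadratic form of norm $O_Q(\tau^{1/2}\sqrt N)=O_Q(\tau^{1/4})$, so the expression is nonnegative. With the ridge, the Hessian in $Z$ lies between $\tau^{20}I$ and $O(\tau^{-14})I$. □

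### C.2 The Equations along a Run

Admissibility gives, in every block,
$$\tfrac12\langle X,\Psi(X)\rangle\le\langle X,Z_0\rangle\le\tfrac32\langle X,\Psi(X)\rangle.$$
Thus $s_0$ is positive and of order $\tau^{-7}$, each $u_{0,i}$ is positive and of order $\tau^{-6}$, and $v_0=O(\tau^{-6})$. Define the gate
$$\chi_t=\frac1{1+\hat\Pi_ts_0}.$$

**Lemma 7.** *There is $\Gamma=O_Q(1)$ such that, for small $\tau$ and all $t$,*
$$
|s_t-\Pi_ts_0|\le\tau^{10},\qquad |u_t-\Pi_tu_0|\le\Gamma,\qquad |v_t-\Pi_tv_0|\le\Gamma. \tag{12}
$$
*The forcing of $z$ is $F(\chi_t\hat u_t)+O_Q(\tau)$ for all $t$. When $\Pi_t\le\tau^6$, the forcing of $u$ is $\hat z_t+O_Q(\tau)$.*

*Proof.* Let $\theta$ denote the coefficient of $E$ divided by that of $X$ in Equation 5. Suppose the coefficient of $X$ is at least $1/2$. Dividing by it shows that the block of $\Phi$ is
$$\Psi(X)-\Psi(X+\theta E)+O(\tau^{20}),$$
where the error comes from the ridge. For a neuron with coefficient at least $\tau^9/2$, the error is $O(\tau^{11})$.

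Assume Equation 12 up to time $t$, and take $\tau\Gamma\le1/4$. The same bounds hold for the hatted variables with $\hat\Pi_t$ in place of $\Pi_t$.

*Timer.* Its coefficient is at least $1-\tau^3-O_Q(\tau^2N)\ge1/2$, and $\theta=0$. The forcing of $s$ is therefore $O(\tau^{13})$, which preserves the first bound.

*Amplifiers.* The coefficient of $X$ is at least $1/2+\tau\hat\Pi_tu_{0,i}$. Hence
$$
\tau^{-6}|\theta|\le\frac{|\hat z_{t,i}|+1/4+\tau\hat\Pi_t|v_{0,i}|}{1/2+\tau\hat\Pi_tu_{0,i}}=O_Q(1),
$$
with a constant independent of $\Gamma$. The forcings of $u$ and $v$ are thus $O_Q(1)$. Choosing $\Gamma$ above this bound closes the induction.

If $\Pi_t\le\tau^6$, then $\hat u_t$ and $\hat v_t$ are $O_Q(1)$, so $\theta=\tau^6(\hat z_{t,i}+O_Q(\tau))$. By Equation 2, $\tau^{-6}f(\theta)=\hat z_{t,i}+O_Q(\tau)$.

*Neurons.* Since $|u_0|+|v_0|=O(\tau s_0)$,
$$
\chi_t\big(|\hat u_t|+|\hat v_t|\big)\le O(\tau)+2\chi_t\Gamma. \tag{13}
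$$
Multiply both neuron coefficients by $\tau^{-9}\chi_t$. They become $1+O_Q(\tau)$ and $a_j+\chi_t(B\hat u_t)_j+O_Q(\tau)$. The forcing of $x$ is therefore $f(a+\chi_tB\hat u_t)+O_Q(\tau)$. Multiplying by $C$ finishes the proof. □

### C.3 The Derivative

Let $\|\delta Z\|_\tau$ be the largest Frobenius norm of a block, after multiplying the timer by $\tau^{-8}$ and each amplifier by $\tau^{-6}$. Then $|\delta s|\le\tau\|\delta Z\|_\tau$, and $\delta u,\delta v,\delta x,\delta y$ are $O(\|\delta Z\|_\tau)$.

Let $\mathcal U$ be the convex set on which
$$-\tau^9\le s\le h^2,\qquad |u|\le\varrho+1,\qquad |v|\le\Gamma+1,$$
and each block norm is at most one more than its bound along admissible runs.

**Lemma 8.** *On $\mathcal U$, $\mathrm D\Phi=J^0+J^1$, where $J^1$ has operator norm $O_Q(\tau)$ for $\|\cdot\|_\tau$. The vector $J^0\delta Z$ depends only on $(\delta u,\delta z)$ and has norm $O_Q(|\delta u|+|\delta z|)$. Its $u$ and $z$ components are, respectively,*
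$$
\delta z\qquad\text{and}\qquad\big(I+2h\,\mathrm DV(u)+O(h^2)\big)\delta u. \tag{14}
$$

*Proof.* Put $\chi=1/(1+s)=1+O(h^2)$. Differentiating the ratios in Equation 5 gives
$$
\tau^{-6}\delta\theta_i=\delta z_i+O_Q(\tau)\|\delta Z\|_\tau,\qquad
\delta\theta_j=\chi(B\delta u)_j+O_Q(\tau)\|\delta Z\|_\tau
$$
for amplifiers and neurons. Define $J^0\delta Z$ to be

- zero on the timer,
- $-\tau^6\,\mathrm D\Psi(X)[E]\,\delta z_i$ on amplifier $i$,
- $-\mathrm D\Psi\big(X+(a+\chi Bu)_jE\big)[E]\,\chi(B\delta u)_j$ on neuron $j$.

Its $u$ component is $\delta z$, and its $z$ component is $\chi\,\mathrm DF(\chi u)\delta u$. Equation 11 gives Equation 14.

It remains to differentiate the ridge term divided by the coefficient of $X$. The largest contribution is in the timer. Its coefficient is at least $1/2$ and changes by $O_Q(\tau^{-6})\|\delta Z\|_\tau$. After weighting, the contribution is $O_Q(\tau^{20-6-8})\|\delta Z\|_\tau$, which belongs to $J^1$. □

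### C.4 The Implemented Normalizations

Multiply the loss by $\tau^{-60}$. This changes neither the scale invariant dynamics nor the condition number. At all points used above, each block of $P$ then has norm at least a constant times $\tau^{-51}$. The clamp is therefore inactive.

The additive offset changes $\Psi$ by $O(\|P\|_F^{-1})$ and $\mathrm D\Psi$ by $O(\|P\|_F^{-2})$. The Hessian now has norm $O(\tau^{-74})$. Thus $\Phi$ changes by $O(\tau^{51})$ in each block, and $\mathrm D\Phi$ changes by $O(\tau^{20}\sqrt N)$ in the weighted norm. These changes depend on $t$ through $\nu_t$, but they are uniformly smaller than the errors already allowed. Lemmas 7 and 8 remain valid.

## D Proof of Theorem 2

### D.1 Forgetting the Initialization

Define four increasing times:

- $t_1$ is the first time with $\Pi_t\le\tau^6$.
- $t_2$ is the first time with $\Pi_t\le\tau^{13/2}$.
- $t_3$ is the first time with $\Pi_ts_0\le h^2$.
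- $t_0$ is the first time with $\Pi_ts_0\le h^3$.

They are finite because $\sum d_t=\infty$. Each threshold is undershot by at most a factor of two. Also $\sum_{t<t_0}d_t\le\log(2s_0/h^3)$, which is bounded independently of the run.

For $t\le t_2$ we have $\chi_t=O(\tau^{1/2})$. By Equation 13, the forcing of $z$ is $F(0)+O_Q(\tau^{1/2})$. Equation 8, applied to $z-F(0)$, gives
$$z_t,\ \bar z_t=F(0)+O_Q(\tau^{1/2})\qquad(t_1\le t\le t_2).$$
Now apply Equation 8 to $u-F(0)$ on $[t_1,t_2]$. Its initial size is $O_Q(1)$ and $\Pi_{t_2}/\Pi_{t_1}\le2\tau^{1/2}$, so $u_{t_2}$ and $\bar u_{t_2}$ obey the same estimate. Choose $\tau$ so that these errors, and the forcing errors in Lemma 7, are at most $h^2$.

By Equation 11, there is $c_h=O(h)$ with the following properties. The four vectors $u,\bar u,z,\bar z$ have norm at most $c_h$ at $t_2$. Afterward, while $|\hat u_t|\le\varrho+1$, the forcings of $u$ and $z$ have norms at most
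$$|\hat z_t|+c_h\qquad\text{and}\qquad\chi_t|\hat u_t|+c_h.$$

As long as $\Pi_ts_0>1$, we have $\chi_t\le1/2$, and the bounds $|u|,|\bar u|\le4c_h$ and $|z|,|\bar z|\le3c_h$ are preserved. From then until $t_0$, the $d_t$ sum to $O(\log(1/h))$. The largest of the four norms increases by at most $c_hd_t$ per step. All four vectors are therefore $O(h\log(1/h))$ on $[t_2,t_0]$.

In particular, $\xi_{t_0}$ and $\Delta_{t_3}$ are $O(h^{1/2})$.

### D.2 The Trajectory

For $t\ge t_3$ we have $\chi_t=1+O(h^2)$. While $|\hat u_t|\le\varrho+1$, Lemma 7 and Equation 11 give the loop of Lemma 5 with
$$p_t=O(h^2),\qquad q_t=2hV(\hat u_t)+O(h^2).$$
Induction with Equation 9 gives $\Delta_t=O(h^{1/2})$ and $|\hat u_t|\le\varrho+O(h^{1/2})$ for $t_3\le t<t_*$. It also gives $\xi_{t+1}-\xi_t=O(h^{1/2})$. Equation 10 thus applies with $t'=t_3$ and $Y_t=V(\xi_t)$.

Since $\bar\beta\le1-d_j$ for every $j$, we have $\bar\beta^{\,t-t_3}\le\Pi_t/\Pi_{t_3}\le2h$ for $t\ge t_0$. The error in Equation 10 is then $O(d_th^{3/2})=O(\eta_th^{1/2})$. This proves (a) for small $h$. These bounds and Equation 12 also show that $\hat Z_t\in\mathcal U$ for $t_0\le t<t_*$.

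### D.3 Products of Jacobians

The Hessian is invertible, and $\mu_t\in[1-\bar\beta,1]$ for $t\ge1$. We may therefore write any momentum perturbation as $\delta M_t=\mu_tH\,\delta\bar W_t$. In these coordinates $A_t$ acts by
$$
\delta Z_{t+1}=(1-d_t)\delta Z_t+d_tJ_t\,\delta\hat Z_t,\qquad \delta\bar Z_{t+1}=b_t\,\delta\bar Z_t+(1-b_t)\delta Z_t, \tag{15}
$$
with $J_t=\mathrm D\Phi(\hat Z_t)$. Let $\Delta$ now be the quantity of Lemma 5 formed from $\delta u$ and $\delta z$. Define
$$
\rho=\max\{\|\delta Z\|_\tau,\ \|\delta\bar Z\|_\tau/2\},\qquad \|\delta\|_t=\max\{h^{-1/2}\Delta,\ \omega\rho\}.
$$
Call $[t',t'']$ a *window* if $1\le\sum_{t'\le t<t''}\eta_t\le2$. The $d_t$ in a window sum to between $1/h$ and $4/h$.

**Lemma 9.** *Let the coefficients in Equation 15 satisfy Equations 1 and 6. Suppose each $J_t$ has the form in Lemma 8, with the matrix in Equation 14 replaced by $I+2h\Lambda_t+O(h^{3/2})$. Assume $\Lambda_t=O(1)$ and $\Lambda_{t+1}-\Lambda_t=O(h^{1/2})$. For small $\omega$, and then small $\tau$, Equation 3 holds on every window, with $\Lambda_t$ in place of $\mathrm DV(\xi_t)$ and $O(h^{1/2})$ in place of $\varepsilon$. Inside the window, $|\delta\xi|+\|\delta\|_t$ grows by at most a factor $O(1)$.*

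*Proof.* Normalize $|\delta\xi_{t'}|+\|\delta_{t'}\|_{t'}=1$. Let $S_t$ be the largest norm of $\delta u_t,\delta\bar u_t,\delta z_t,\delta\bar z_t$. Initially $S=O(1)$, $\Delta\le h^{1/2}$ and $\omega\rho\le1$.

Choose $\tau$ so that the contribution of $J^1$, including its $u$ and $z$ components, is at most $h^2$ whenever $\omega\rho_t\le1$. While this holds,
$$S_{t+1}\le(1+O(hd_t))S_t+d_th^2,$$
so $S_t=O(1)$. Equation 8 then gives $\rho_{t+1}\le(1-d_t)\rho_t+d_tO_Q(1)$, with a constant independent of $\omega$. Choose $\omega$ so that
$$\omega\rho_{t+1}\le(1-d_t)\omega\rho_t+d_th.$$
This preserves $\omega\rho_t\le1$ throughout the window and gives $\omega\rho_{t''}\le e^{-1/h}+h$.

The pair $(\delta u,\delta z)$ obeys the loop of Lemma 5 with $p_t=O(h^2)$ and $q_t=2h\Lambda_t\delta\hat u_t+O(h^{3/2})$. Equation 9 gives $\Delta_t=O(h^{1/2})$ throughout, and $\Delta_{t''}=O(h)$. Hence $\|\delta_{t''}\|_{t''}=O(h^{1/2})$.

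Equation 10 now applies with $Y_t=\Lambda_t\delta\xi_t$. Its errors sum to $O(h^{1/2})$ over the window. All partial products of $I+\eta_t\Lambda_t$ are $O(1)$, which proves the estimate for $\delta\xi_{t''}$. □

Lemma 8 and Section D.2 verify the hypotheses with $\Lambda_t=\mathrm DV(\xi_t)$. This proves Equation 3.

For the last claim of (b), note that $\partial_iF_i(0)\ge1/2$. Each row of $C$ thus has absolute sum at least $1/(2Q\sup|f'|)$, and the rows have disjoint supports. Given $\zeta\in\mathbb R^k$, we can therefore choose $\delta Z=\delta\bar Z$ with $\delta u=\delta z=\zeta$ and $\rho=O_Q(|\zeta|)$. This perturbation has $\Delta=0$, so $\|\delta\|_t\le\varepsilon|\zeta|$ for small $\omega$.

Up to this point, every smallness requirement other than $\tau\le N^{-2}$ depends only on $\varepsilon$ and on the constants in $O(\cdot)$ and $O_Q(\cdot)$. Appendix F uses this fact.

### D.4 The Local Modes

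The chain rule gives $K_t=-(d_t/\nu_t)J_t$, and $1-\nu_t\le\bar\beta^{\,t}\le\Pi_t\le\tau^6$ for $t\ge t_0$. The map $J^0$ factors through $(\delta u,\delta z)$. Its nonzero eigenvalues are therefore those of
$$\begin{pmatrix}0&I\\ I+O(h)&0\end{pmatrix}.$$
Of these, $k$ are $1+O(h)$ and $k$ are $-1+O(h)$. With the network fixed, the matrices $J^0$ form a bounded family of fixed dimension in the weighted coordinates. Uniform continuity of eigenvalues proves (c) after decreasing $\tau$. □

## E Proof of Corollary 3

The suspension of a hyperbolic automorphism of the two-torus is an Anosov flow on a compact three-manifold. Embed this manifold in $\mathbb R^7$ so that it contains the origin. Let $V_0$ be its vector field and $\operatorname{pr}$ the nearest-point projection. Near the manifold, set
$$V_A(w)=V_0(\operatorname{pr}w)-c_A(w-\operatorname{pr}w),$$
and extend $V_A$ smoothly with compact support. The distance to the manifold decays at rate $c_A$. For large $c_A$, the manifold is a hyperbolic attractor.

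We use the standard cone property of hyperbolic sets (Katok & Hasselblatt, 1995, Sections 6.4 and 17.4). There are a closed tube $\mathcal N$ around the manifold, a continuous field of closed cones on $\mathcal N$, and an integer $T$ with the following property. The derivative of the time-$T$ map sends each nonzero vector in a cone into the interior of the cone at the image point, and at least triples its length. We take $\mathcal N$ thin enough that $V_A$ has no zero on it.

Apply Theorem 2 to $V_A$, with $\mathcal N$ inside the cube of radius $\varrho$ and with small $\varepsilon$. Interpolate $\xi_t$ linearly, giving step $t$ the duration $\eta_t$. The path satisfies $\dot\xi=V_A(\xi)+O(\varepsilon)$. Since $V_A$ points strictly into $\mathcal N$, the path never leaves, and $t_*=\infty$. It cannot converge, because $|V_A|$ is bounded below on $\mathcal N$ and $\sum\eta_t=\infty$.

Starting at any $t'\ge t_0$, divide time into windows of duration in $[1,1+h]$, and group them $T$ at a time. By Gronwall's inequality, the path and the product of the $I+\eta_t\mathrm DV_A(\xi_t)$ over a group approximate the time-$T$ map and its derivative. The errors tend to zero with $\varepsilon$, uniformly over groups and runs.

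Consider perturbations for which $\delta\xi$ lies in the cone and $\|\delta\|_t\le|\delta\xi|$. Nonzero ones exist by Theorem 2(b). By Equation 3 and compactness, for small $\varepsilon$ each group preserves these conditions and at least doubles $|\delta\xi|$. The $d_t$ in a group sum to at most $4T/h$. Hence $\operatorname{gr}(t')\ge h\log2/(4T)$. □

## F Proof of Theorem 4

In this appendix, $n$ is the tape length, and $c,p,p',o,w$ denote groups of coordinates of the simulated system.

### F.1 A Vector Field That Runs the Machine

Take a one-tape machine that decides the language in polynomial space and always halts. Write it as a cellular automaton on $n$ cells with fixed end markers, symbols in $\{-S,\dots,S\}$ and local rule $\mathcal R$. Arrange that cell 1 takes the values $\pm S$ only after halting. It then holds $S$ forever if the machine accepts, and $-S$ forever if it rejects. Extend $\mathcal R$ to a smooth function $\mathbb R^3\to[-S,S]$ that is constant within distance $1/4$ of each triple of symbols.

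Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. The field $U$ acts on a clock $c\in\mathbb R^2$ and two registers $p,p'\in\mathbb R^n$:
$$
\begin{aligned}
U_c&=(1-\|c\|_2^2)c+(-c_2,c_1),\\
U_{p_i}&=\Theta\,\psi(4c_2)\big(\mathcal R(p'_{i-1},p'_i,p'_{i+1})-p_i\big),\\
U_{p'_i}&=\Theta\,\psi(-4c_2)\big(\mathcal R(p_{i-1},p_i,p_{i+1})-p'_i\big).
\end{aligned}
$$
Choose $\Theta$ so that $(2S+1)e^{-\Theta}\le1/32$. Add a flag $o\in\mathbb R$ and $w\in\mathbb R^7$, and define $V$ by
$$
\begin{aligned}
(\dot c,\dot p,\dot p')&=\big(1-\psi(|o|)\big)U-\psi(|o|)\,(c,p,p'),\\
\dot o&=-o+3\operatorname{sgn}(o)\,\psi(4|o|)+3\big(1-\psi(4|o|)\big)\operatorname{out}(p_1),\\
\dot w&=\psi(o)V_A(w)-\big(1-\psi(o)\big)w.
\end{aligned}
$$
Here $\operatorname{out}(x)=\operatorname{sgn}(x)\,\psi(4(|x|-S+1))$. The field $V_A$ is that of Appendix E, multiplied by a small constant so that the ball of radius $3\sup|V_A|$ around the origin lies in $\mathcal N$.

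The starting point has $c=(1,0)$, $o=0$, $w=0$, and both registers equal to the initial configuration. We apply Theorem 2 after translating this point to the origin, and describe the path in the untranslated coordinates.

### F.2 The Approximate Path Computes Correctly

The interpolated path starts within $\varepsilon$ of this point and has velocity $V+O(\varepsilon)$. All constants below are independent of $n$.

While $|o|\le1$, the clock has radius and angular speed $1+O(\varepsilon)$. During a half-turn, one register is read and moves by $O(\varepsilon)$. Suppose it starts within $1/16$ of a configuration. Then $\mathcal R$ returns the next configuration exactly throughout that half-turn.

The other register relaxes toward this configuration, at the full rate $\Theta$ for at least one unit of time. It ends within $1/32+O(\varepsilon)\le1/16$ of it. Meanwhile each of its entries stays within $1/4$ of the interval between the old and new symbols. By induction, the registers follow the automaton.

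Before halting, $|p_1|\le S-3/4$, so $\operatorname{out}(p_1)=0$ and $o=O(\varepsilon)$. Let $\sigma=\pm1$ be the sign of the verdict. After halting, $\sigma\operatorname{out}(p_1)\ge0$ while $|o|\le1$, and it equals one once $p_1$ has been overwritten. Whenever it equals one and $\sigma o\ge-1/4$, and whenever $\sigma o\ge1/2$, we have
$$\dot o=3\sigma-o+O(\varepsilon).$$
The flag therefore approaches $3\sigma$ to within $O(\varepsilon)$. It crosses $1\le|o|\le2$ in time at most two.

During this crossing the clock and registers stay bounded, and $w$ stays in $\mathcal N$. Afterward the clock and registers decay to $O(\varepsilon)$. The whole path stays in a cube of radius independent of $n$, so we can fix $\varrho$ with $t_*=\infty$.

### F.3 The Two Outcomes

**Acceptance.** Eventually $w$ follows $V_A$ in $\mathcal N$, and $\mathrm DV=(-I)\oplus\mathrm DV_A$. Consider perturbations for which $\delta w$ lies in the cone, and $\|\delta\|_t$ and the other components of $\delta\xi$ are at most $|\delta w|$. The argument of Appendix E applies to them with constants independent of $n$. The weights do not converge, and $\operatorname{gr}(t')>0$ for large $t'$.

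**Rejection.** Eventually $\xi_t$ is within $O(\varepsilon)$ of the point $\xi_\infty$ with $o=-3$ and all other coordinates zero. Within distance $1/2$ of this point, $\mathrm DV=-I$. By Equation 3, each late window multiplies $|\delta\xi|+\|\delta\|_t$ by at most $e^{-1}+\varepsilon<1/2$. Growth inside a window is bounded by Lemma 9. Thus $\operatorname{gr}(t')<0$ for large $t'$.

It remains to prove convergence. Since $\mu_t\to1$, we may redefine $\bar W_t$ at late times by $M_t=\nabla\mathcal L(\bar W_t)$. This changes $\hat Z_t$ by a quantity tending to zero. Equation 7 then holds with $b_t=\beta_t$, $\gamma_t=\beta_t^2$ and a time-independent $\Phi$, under all three normalizations.

All late points $\hat Z_t$ lie in the closed convex subset of $\mathcal U$ where $u$ is within $1/2$ of the translated point $\xi_\infty$. There Lemma 8 holds with $\mathrm DV=-I$, and its conclusion is preserved by averaging along segments. The difference of two such solutions with the same schedule therefore satisfies Equation 15 and the hypotheses of Lemma 9, with $\Lambda_t=-I$. It decays exponentially in $\sum d_t$.

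For a constant schedule, apply this to a run and its shift by one step. The increments are summable, so the run converges to a point with $Z_\infty=\Phi(Z_\infty)$. This point is fixed under every schedule. Comparing any admissible run with it proves convergence.

### F.4 Size of the Reduction

After translation, each coordinate of $V$ is one of finitely many fixed smooth functions of at most eight coordinates. The list depends on the machine but not on the word. The maximum-norm bounds on $V$ and its derivatives are therefore independent of $n$, and so are $\varepsilon$ and $h$.

For each function in the list, fix once a rational network in these coordinates that satisfies Equation 11. Copying these networks gives $N=O(n)$ blocks and a bound $Q$ independent of $n$.

We have not used Theorem 2(c). By the last paragraph of Section D.3, we may therefore take $\tau=\tau_0/N^2$ for a fixed rational $\tau_0$. By Appendix A, the matrices $X$, $E$ and $\Psi(X)$ are fixed and rational. Equation 4, scaled as in Section C.4, can thus be written down in polynomial time. Lemma 6 bounds its condition number by a polynomial in $n$. □
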